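# Understanding the Limits of Self-contrast Negative Sampling under the Cross-entropy Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (KDD 2020) recommend the negative distribution $p_n\propto p_d^\alpha$ with $0<\alpha<1$. As $p_d$ is unknown, they use *self-contrast*: negatives are drawn according to the model's current scores. We determine how far these two ideas can be combined under the cross-entropy loss for which the recommendation was derived.

We consider all continuously differentiable score-based samplers whose optimum is continuously differentiable in $p_d$. We require only that the optimum is never linearly unstable for the expected gradient dynamics, whatever the encoder. With $N$ candidate nodes and $k$ negatives per positive, the largest fraction of negatives guaranteed to follow the power law is
$$\Theta\Big(\min\Big\{1,\frac{\log(k+1)}{(1-\alpha)\log N}\Big\}\Big),$$
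with absolute constants. For fixed $\alpha$, it can tend to one if and only if $k\ge N^{1-\alpha-o(1)}$. For $\alpha<1/2$ and $N\ge3$, no $k$ permits the exact power law. We also give an instance with fixed two-dimensional context embeddings on which softmax self-contrast cycles from every initialization except the optimum.

## 1 Introduction

Many graph embedding methods train an encoder to separate positive node pairs from sampled negative pairs. Yang et al. [15] describe them by the SampledNCE framework and compute its optimum and asymptotic risk. They conclude that negatives should follow a sub-linear power of the positive distribution. To apply this principle, they replace the unknown positive distribution by a function of the current scores.

Their analysis holds the negative distribution fixed, so the loss is convex in the scores. Under self-contrast, the negatives move with the scores, and the update need not be the gradient of any objective. Later theory covers cases where sampling does estimate a gradient [12, 16], or describes the target of self-adversarial sampling [7, 8]. We know of no result that limits what an arbitrary score-based sampler can achieve.

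We first examine the softmax sampler, whose optimum obeys the principle exactly. With 121 nodes and fixed two-dimensional context embeddings, this optimum can be expressible, unique and repelling (Theorem 1).

We then show that redesigning the sampler does not remove the difficulty. Stability forces a two-point inequality on the induced negative distributions, however the sampler is implemented (Theorem 2). Applying it along an adaptively chosen sequence of positive distributions gives our main bound: a stable sampler can guarantee only an $O\big(\log(k+1)/((1-\alpha)\log N)\big)$ fraction of the power law (Theorem 3). The exact power law can be made stable, for some $k$, precisely when $\alpha\ge1/2$ (Theorem 4, for $N\ge 3$).

Finally, we match the bound. For fixed $k$ and $\alpha$, a rank-based sampler with a convex objective has the optimal order (Theorem 5). A second, locally stable construction has the optimal order for all $N$, $k$ and $\alpha$ (Theorem 6).

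All results concern the cross-entropy loss, expected gradients and the differentiable samplers defined in §2. The MCNS implementation in [15] substitutes a hinge loss, which we do not analyze.

## 2 Framework

### 2.1 Self-contrast in SampledNCE

As in [15, §3], fix one central node $v$. There are $N\ge2$ context nodes and $k\ge1$ negatives per positive. The positive distribution $p=p_d(\cdot|v)$ lies in the set $\Delta^\circ$ of strictly positive probability vectors. The scores are $\theta_u=\vec u^\top\vec v$, and $\sigma$ is the sigmoid. The recommended negative distribution is
$$s_u(p)=p_u^\alpha/Z,\qquad Z=\sum_u p_u^\alpha\in[1,N^{1-\alpha}].$$

Suppose negatives are drawn from a distribution $Q(\theta)$ and then treated as data. The expected gradient of the cross-entropy loss in the scores is
$$F_p(\theta)_u=kQ_u(\theta)\sigma(\theta_u)-p_u\sigma(-\theta_u).$$
An encoder $\theta=E(\phi)$ is trained by $\dot\phi=-DE(\phi)^\top F_p(E(\phi))$.

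A **sampler** is a $C^1$ map $Q$ together with a $C^1$ choice $p\mapsto\theta(p)$ of zeros of $F_p$. The map $Q$ may depend on $N$, $k$, $\alpha$ and node identities, but it sees $p$ only through the scores. We call $\theta(p)$ the *optimum* and $q(p)=Q(\theta(p))$ the *induced* negative distribution. They satisfy
$$\theta_u(p)=\log\frac{p_u}{kq_u(p)},$$
which is the optimal embedding of [9, 15]. The sampler is *symmetric* if $p\mapsto q(p)$ commutes with permutations of the nodes.

### 2.2 Stability

At the optimum, write $\sigma_u=\sigma(\theta_u)$ and $\bar\sigma_u=1-\sigma_u$. The Jacobian of $F_p$ is
$$J=M+k\,\mathrm{diag}(\sigma)\,DQ,\qquad M=\mathrm{diag}(m),\quad m_u=p_u\bar\sigma_u=\frac{kp_uq_u}{p_u+kq_u}.\tag{1}$$
The vector $m$ is the one in the risk analysis of [15]. The second term of $J$ is due to self-contrast.

If a smooth encoder expresses the optimum and has Jacobian $G$ there, training linearizes to $-G^\top JG$. A sampler is **stable** if this matrix has no eigenvalue with positive real part, for every $p$ and every such encoder. Any fixed negative distribution with full support is stable.

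**Lemma 1.** *A sampler is stable if and only if $x^\top Jx\ge0$ for all $p$ and $x$. If this fails, an unstable optimum occurs with two-dimensional embeddings, whether or not the context embeddings are trained.*

**Proof** If the form of $J$ is nonnegative, so is that of $G^\top JG$, whose eigenvalues then have nonnegative real parts.

Suppose $x^\top Jx<0$. Take the rows of $U=[\lambda x,\ \theta(p)]$ as context embeddings and let $\vec v=(0,1)^\top$. Then $GG^\top=UU^\top$ if $U$ is fixed, and $GG^\top=UU^\top+I$ if it is trained. The nonzero eigenvalues of $G^\top JG$ are those of $GG^\top J$. As $\lambda\to\infty$, the matrix $\lambda^{-2}GG^\top J$ tends to $xx^\top J$, which has the negative eigenvalue $x^\top Jx$. ∎

We say *strictly stable* if $x^\top Jx>0$ for all $p$ and $x\neq0$. The optimum is then locally attracting for any fixed context embeddings of full column rank that express it.

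### 2.3 Coverage

The **coverage** of a sampler is
$$\omega=\inf_{p\in\Delta^\circ}\ \min_u\ \frac{q_u(p)}{s_u(p)}.$$
It is the largest weight that the power law always has as a mixture component of the induced distribution. The principle of [15] asks for $\omega=1$. Throughout, put
$$\varepsilon=\min\Big\{1,\frac{\log(k+1)}{(1-\alpha)\log N}\Big\}.$$

## 3 Understanding Self-contrast

### 3.1 Does self-contrast training reach the optimal embedding?

Consider the softmax sampler $Q_u\propto e^{\beta\theta_u}$ of RotatE [14], with $\beta=\alpha/(1-\alpha)$. The equation $F_p=0$ forces $e^{\theta_u}\propto p_u^{1-\alpha}$. It therefore has the unique solution $e^{\theta_u}=Zp_u^{1-\alpha}/k$, at which $q=s$.

**Theorem 1 (Cycling).** *For every $\alpha$, every $k$ and all large $N$, there are $p$ and fixed context embeddings in $\mathbb R^2$ with the following properties. Some $\vec v^*$ expresses the optimum of the softmax sampler. From every $\vec v\ne\vec v^*$, training approaches a nonconstant periodic orbit. For $\alpha=1/2$ and $k=1$, one can take $N=121$.*

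**Proof** Take one head node of probability $1-\mu$ and $n=N-1$ tail nodes of probability $\mu/n$. Choose $\mu$ with $n^{1-\alpha}\mu^\alpha=(1-\mu)^\alpha$. Then $s$ gives the head mass $1/2$, and $\mu\to0$ as $n\to\infty$.

Embed the head at $(1,0)$ and every tail node at $(t,1)$, where $t=1+4/\beta$. The expressible scores are those constant on the tail, and they include the optimum. For such scores $F_p$ is also constant on the tail, so $U^\top F_p=0$ implies $F_p=0$. Thus $\vec v^*$ is the only equilibrium.

By (1), $J=M((1+\beta)I-\beta\mathbf 1s^\top)$. Let $m_0$ be the head entry of $m$ and $m_1\le\mu$ the sum of its tail entries. Then
$$\det(U^\top JU)=(1+\beta)m_0m_1>0,$$
$$\mathrm{tr}(U^\top JU)=-m_0+m_1\big[(1+\tfrac\beta2)(t^2+1)-\tfrac{\beta t}2\big].$$
Since $m_0\to k/(k+2)$, the trace is negative for large $n$. For $\alpha=1/2$, $k=1$ and $n=120$, it equals $-120/361+36.5/123<0$. Hence $\vec v^*$ is a source and lies in the limit set of no other trajectory.

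Trajectories are bounded. Indeed, $\frac{d}{dt}\|\vec v\|^2=-2\theta^\top F_p(\theta)$, and
$$\theta^\top F_p(\theta)=\sum_u kQ_u\theta_u\sigma(\theta_u)+\sum_up_u(-\theta_u)\sigma(-\theta_u).$$
Every term is bounded below and the largest score has $Q_u\ge1/N$, so the sum tends to $+\infty$ with $\|\theta\|$. The Poincaré–Bendixson theorem, by which a compact planar limit set without equilibria is a periodic orbit, finishes the proof. ∎

### 3.2 Which negative distributions can a stable sampler induce?

The answer depends on the loss that a positive sample $u$ incurs at the optimum,
$$c_u(p)=-\log\sigma(\theta_u(p))=\log\Big(1+\frac{kq_u(p)}{p_u}\Big).$$

**Theorem 2 (Stability Criterion).** *Every stable sampler satisfies*
$$\langle p-p',\,c(p)-c(p')\rangle\le0\qquad\text{for all }p,p'\in\Delta^\circ.\tag{2}$$
*Conversely, let $q:\Delta^\circ\to\Delta^\circ$ be smooth. Suppose that $\langle d,Dc\,d\rangle<0$ for every nonzero zero-sum $d$, and that $\max_uc_u\to\infty$ at the boundary of $\Delta^\circ$. Then some strictly stable sampler induces $q$.*

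**Proof** Let $x=D\theta(p)\,d$. Differentiating $F_p(\theta(p))=0$ gives $(Jx)_u=\bar\sigma_ud_u$. Also $(Dc\,d)_u=-\bar\sigma_ux_u$. Therefore
$$x^\top Jx=-\langle d,Dc\,d\rangle.\tag{3}$$
Lemma 1 and integration along a segment give (2).

For the converse, view $c$ as a map $\Delta^\circ\to\mathbb R^N/\mathbb R\mathbf 1$. The strict inequality makes it an injective local diffeomorphism. It is proper, because $\min_uc_u\le\log(k+1)$. Hence it is a diffeomorphism onto. The equations
$$-\log\sigma(\theta_u)=c_u(P)+t$$
thus define smooth coordinates $P\in\Delta^\circ$, $t\in\mathbb R$ on the space of scores. For a smooth zero-sum vector field $b(P)$, set
$$Q_u(\theta)\propto q_u(P)\exp\big(t\,b_u(P)/q_u(P)\big).$$
The point $(P,t)=(p,0)$ is a zero of $F_p$. There $Q=q(p)$ and $\partial_tQ=b(p)$.

Fix $p$. Let $T$ be the tangent space of $\{t=0\}$, and let $z_u=1/\sigma_u$. The restriction of $J$ to $T$ does not depend on $b$, and its form is positive definite by (3). By (1), as $b(p)$ varies, $J$ ranges over all linear extensions of this restriction that satisfy $z^\top J=z^\top M$. One of them is positive definite:

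- If $z\notin T$, prescribe $y^\top Jz=-z^\top Jy$ for $y\in T$. The form at $y+rz$ is then $y^\top Jy+r^2z^\top Mz$.
- If $z\in T$, pick $e\notin T$, keep the values $y^\top Je$ for $y\in T$ from any extension, and make $e^\top Je$ large.

The successful values of $b(p)$ form a convex set, and each remains successful near $p$. A partition of unity gives a smooth choice that succeeds everywhere. ∎

### 3.3 How much of the power law can a stable sampler keep?

**Theorem 3 (Main Bound).** *There is an absolute constant $C$ such that the following hold for stable samplers.*

*(a) $\omega\le C\varepsilon$.*

*(b) If the sampler is symmetric, then $\sup_p\mathrm{TV}(q(p),s(p))\ge1-C\varepsilon\log(e/\varepsilon)$.*

*(c) Fix $\alpha$ and let $N\to\infty$. If $\omega\to1$, or if the samplers are symmetric and $\sup_p\mathrm{TV}(q(p),s(p))\to0$, then $k\ge N^{1-\alpha-o(1)}$.*

A large group of nodes can have tiny positive mass and still carry almost all of $s$. Introducing such a group obliges the sampler to give it weight. By (2), however, so small a change in $p$ cannot take much weight from earlier groups, measured relative to a fixed heavy node. The weight of the heavy node must therefore keep falling, and it can fall only by a factor $O(k)$.

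**Proof** We use a map $c\ge0$ that satisfies (2), commutes with permutations, and whose *weights*
$$w_u(p)=\frac{p_ue^{c_u(p)}}{k+1}$$
sum to at most one. For a symmetric sampler, its own $c$ qualifies, and $w\ge\frac k{k+1}q$.

For a general sampler, average $\pi^{-1}c(\pi p)$ over all permutations $\pi$. This preserves (2) and the bound $c_u\ge\log(1+k\omega s_u/p_u)$. Jensen's inequality gives $\sum_uw_u\le1$, and $w\ge\frac k{k+1}\omega s$.

In both cases, nodes of equal probability have equal $c_u$. Applying (2) to a transposition of $p$ shows that
$$p_u\ge p_{u'}\ \Longrightarrow\ c_u\le c_{u'}.\tag{4}$$

Let $\tau\ge100$, and suppose that $a\in(0,1)$ satisfies, for all $p$ and all node sets $S$,
$$s(S)\ge1-9/\tau\ \Longrightarrow\ w(S)\ge a.\tag{5}$$
We choose $\tau$ and $a$ at the end.

**Levels.** Put
$$\rho=\frac{\alpha}{20\log\tau},\quad \kappa=\tau^{-2/\alpha},\quad R=(\tau\rho^{-\alpha})^{1/(1-\alpha)},\quad L=\Big\lfloor\frac{\log(N/2)}{\log R}\Big\rfloor.$$
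Then $R\ge100$ and $(1-\alpha)\log R\le B(\tau):=\log\tau+\log\log\tau+4$. Hence
$$L\ge\frac{(1-\alpha)\log N}{B(\tau)}-2.\tag{6}$$
Assume $L\ge1$, since otherwise (8) below is trivial.

Level $0$ is a single node. For $1\le l\le L$, level $l$ has $\lceil R^l\rceil$ nodes. This uses at most $2R^L\le N$ nodes. Each remaining node gets a fixed probability $\nu>0$ with $N\nu^\alpha\le1/4$.

A *path* is a sequence $h_0=0,h_1,\dots,h_L$ with steps $\pm1$. Its *base masses* are
$$b_l=\rho^l\kappa^{(l-h_l)/2},\qquad\text{so that}\qquad R^{l(1-\alpha)}b_l^\alpha=\tau^{h_l}.$$
An up-step multiplies the base mass by $\rho$, and a down-step multiplies it by $\rho\kappa$.

**Stages.** Stage $j=1,2,\dots$ has a path, a distribution $p^{(j)}$ and a *pivot* level $\ell_j$. Set $\ell_0=0$.

1. Keep the previous path up to level $\ell_{j-1}$. Climb from there until the height is $j$, at the *summit* level $t_j$. Then descend through all remaining levels.
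2. Give levels $\ell_1,\dots,\ell_{j-1}$ half their base mass, and every other level $l\ge1$ its full base mass. Spread each mass uniformly over its level. Level $0$ receives the rest, which is at least $1/2$. This defines $p^{(j)}$.
3. Let $W^{(j)}_l$ be the total weight of level $l$ at $p^{(j)}$. Choose $\ell_j\in[t_j,L]$ to maximize $3^{-l}W_l^{(j)}$. Put $r_j=\ell_j-t_j$ and $a_j=W_{\ell_j}^{(j)}$.

Thus $t_1=1$ and $t_{j+1}=t_j+2r_j+1$. Stop at the first stage $K$ with $t_{K+1}>L$.

**Lemma 2.** $\sum_{j\le K}a_j\ge aL$, *and* $a_j\ge3^{r_j}a$ *for each* $j$.

**Proof** At stage $j$, level $l$ contributes at most $2\tau^{h_l}$ to $Z$, and the summit contributes at least $\tau^j$. The path consists of $j$ climbs, each followed by a possibly empty descent, and the $i$-th climb ends at height $i$. So height $j$ occurs once, and height $j-r$ occurs at most $2(r+1)$ times. The $s$-mass outside the summit is at most
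$$\sum_{r\ge1}4(r+1)\tau^{-r}+\frac1{4\tau}\le\frac9\tau.$$
By (5), the summit has weight at least $a$. The choice of pivot gives $a_j\ge3^{r_j}a\ge(2r_j+1)a$. Finally, $\sum_{j\le K}(2r_j+1)=t_{K+1}-1\ge L$. ∎

Write $c_l^{(j)}$ for the value of $c(p^{(j)})$ on level $l$, and let $y_j=\exp(-c_0^{(j)})$. Since $c_0\ge0$, $w_0\le1$ and $p_0\ge1/2$,
$$\frac1{2(k+1)}\le y_j\le1.$$

**Lemma 3.** *For $i<j$, we have $W^{(j)}_{\ell_i}\ge a_iy_i/(4y_j)$.*

**Proof** Let $\ell=\ell_i$, let $b$ be its base mass, and put $D_l=c_l-c_0$. Define
$$X=D_\ell^{(i)}-D_\ell^{(j)}.$$
Level $\ell$ has mass $b$ at stage $i$ and $b/2$ at stage $j$. Hence $W_\ell^{(j)}=\frac12e^{-X}a_iy_i/y_j$, and it suffices to prove $X\le\log2$. Assume $X>0$.

The two distributions agree on levels $1,\dots,\ell-1$ and on the remaining nodes. At stage $i$, level $\ell+r$ has mass $b(\rho\kappa)^r$. At stage $j$, its mass lies between $\frac12b\rho^r\kappa^{r-1}$ and $b\rho^r$, because the first step after $\ell$ goes up. As $\kappa\le1/2$, the increase $\delta_r$ satisfies $0\le\delta_r\le b\rho^r$. Level $0$ absorbs the net change, so (2) reads
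$$\frac b2X\le\sum_{r\ge1}\delta_r\big(D^{(i)}_{\ell+r}-D^{(j)}_{\ell+r}\big).$$

By (4), $D_{\ell+r}^{(j)}\ge D_\ell^{(j)}$. By the choice of pivot, $W_{\ell+r}^{(i)}\le3^rW_\ell^{(i)}$, which gives
$$D_{\ell+r}^{(i)}\le D_\ell^{(i)}+r\Lambda,\qquad\Lambda=\log\frac3{\rho\kappa}.$$
Therefore
$$X\le\sum_{r\ge1}2\rho^r(X+r\Lambda)=\frac{2\rho X}{1-\rho}+\frac{2\rho\Lambda}{(1-\rho)^2}.$$
With $x=(\log\tau)/\alpha\ge4$, we have $\rho\le1/10$ and $\rho\Lambda=(\log(60x)+2x)/(20x)\le1/5$. It follows that $X\le40/63<\log2$. ∎

We return to Theorem 3. At stage $j$, the pivots $\ell_1<\dots<\ell_j$ have total weight at most one. Lemma 3 yields
$$\sum_{i<j}a_iy_i\le4(1-a_j)y_j.\tag{7}$$
Let $T_j=\frac1{2(k+1)}+\sum_{i\le j}a_iy_i$. By (7), $T_{j-1}\le T_j\le5y_j\le5$. So $T_j=T_{j-1}+a_jy_j\ge(1+a_j/5)T_{j-1}$. Using $\log(1+x/5)\ge x/6$ on $[0,1]$ and Lemma 2, we obtain
$$aL\le6\log\big(10(k+1)\big).\tag{8}$$

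For (a), assume $\omega>0$ and take $\tau=100$ and $a=0.45\,\omega$. Then (6), (8) and $\omega\le1$ give $\omega=O(\varepsilon)$.

For (b), let $\omega'=1-\sup_p\mathrm{TV}(q(p),s(p))$. We may assume $\omega'\ge\varepsilon$. Take $\tau=100/\omega'$ and $a=0.45\,\omega'$. Then (6) and (8) give $\omega'=O(\varepsilon B(\tau))=O(\varepsilon\log(e/\varepsilon))$.

For (c), parts (a) and (b) show that $k\to\infty$. For any fixed $\tau\ge100$, (5) therefore holds with $a=1-10/\tau$ once $N$ is large. Lemma 2 forces every $r_j=0$, so $K=L$. By (7), $y_j\ge(\tau/80)y_{j-1}$, and hence $(\tau/80)^{L-1}\le2(k+1)$. By (6),
$$\liminf_{N\to\infty}\frac{\log k}{\log N}\ge(1-\alpha)\frac{\log(\tau/80)}{B(\tau)}.$$
Let $\tau\to\infty$. ∎

### 3.4 The Exact Principle

The constant in Theorem 3 is large, so that result is informative only asymptotically. The exact power law meets an obstruction already with three nodes.

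**Theorem 4 (Exact Power Law).** *Let $N\ge3$. If $\alpha<1/2$, no stable sampler induces $q=s$, for any $k$. If $\alpha\ge1/2$ and $k\ge2N^{1-\alpha}/(1-\alpha)$, some strictly stable sampler does.*

**Proof** Write $d_u=p_uy_u$ with $\sum_up_uy_u=0$, and let $\|y\|^2=\sum_um_uy_u^2$. For $q=s$, differentiation gives
$$-\langle d,Dc\,d\rangle=(1-\alpha)\|y\|^2+\alpha\Big(\sum_um_uy_u\Big)\Big(\sum_us_uy_u\Big).\tag{9}$$

Let $\alpha<1/2$. Take $p_1=\frac23(1-\mu)$ and $p_2=\frac13(1-\mu)$, and spread $\mu$ uniformly over the other nodes. Take $d_1=\sqrt\mu$, $d_2=-\sqrt\mu-\mu$ and $d_u=p_u$ for $u\ge3$. As $\mu\to0$, the difference $\bar\sigma_2-\bar\sigma_1$ has a positive limit. Thus
$$\|y\|^2=O(\mu),\qquad\sum_um_uy_u=-\Theta(\sqrt\mu),\qquad\sum_us_uy_u=\Theta(\mu^\alpha).$$
So (9) is negative for small $\mu$, and (3) rules out stability.

Let $\alpha\ge1/2$. Since $p_u=m_u(1+e^{\theta_u})$, we have $\sum_um_uy_u=-\sum_um_ue^{\theta_u}y_u$. As $e^{\theta_u}\le Z/k$ and $\sum_um_u\le1$, its absolute value is at most $(Z/k)\|y\|$. Also,
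$$\sum_u\frac{s_u^2}{m_u}=\frac{\sum_up_u^{2\alpha-1}}{Z^2}+\frac1k\le\frac{2N^{2-2\alpha}}{Z^2}.$$
By Cauchy–Schwarz, (9) is at least $(1-\alpha-\sqrt2N^{1-\alpha}/k)\|y\|^2>0$ for $y\ne0$. Since $c_u\to\infty$ as $p_u\to0$, Theorem 2 applies. ∎

## 4 Method

### 4.1 Sampling by Rank

Let $H=\sum_{r\le N}1/r$ and $\psi_u=\log(1+e^{\theta_u})$. Add to each $\psi_u$ an independent noise $\xi_u$ with a common smooth density supported in $[0,\delta]$. Sort the results in decreasing order, and draw the node of rank $r$ with probability $1/(rH)$.

**Theorem 5.** *For small enough $\delta=\delta(N,k,\alpha)$, this sampler is strictly stable and has $\omega\ge1/(2H)$. For fixed context embeddings of full column rank, training converges from every initialization, and it reaches the optimum whenever the optimum is expressible.*

**Proof** Let $\Psi(\psi)=\mathbb E\sum_r(\psi+\xi)_{[r]}/(rH)$, where $[r]$ denotes the $r$-th largest entry. This function is smooth, convex and increasing, and its gradient is $Q$. Hence $F_p$ is the gradient of
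$$\sum_up_u\log(1+e^{-\theta_u})+k\Psi(\psi(\theta)).$$
This objective is coercive and has a positive definite Hessian. That gives a unique optimum, smooth in $p$, together with the stability and convergence claims.

Fix $u$. Since $q_u\ge1/(NH)$, we may assume $s_u>1/N$. Then $e^{\theta_u}\ge x_0:=N^{-1/\alpha}/k$. Choose $\delta$ with $N\delta=\log\frac{1+x_0}{1+x_0/2}$.

Start from $S=\{i:\psi_i\ge\psi_u\}$, and repeatedly add any node whose value is within $\delta$ of the minimum over $S$. In the end, every $i\in S$ has $\psi_i\ge\psi_u-N\delta$, so $e^{\theta_i}\ge e^{\theta_u}/2$. The set $S$ always occupies the top $|S|$ ranks, so $q_i\ge1/(|S|H)$ on $S$.

Let $i\in S$ have the least probability. Then $s_i\le1/|S|$ and $p_i\le p_u$. Consequently,
$$\frac{q_u}{p_u}\ge\frac{q_i}{2p_i}\ge\frac{s_i}{2Hp_i}\ge\frac{s_u}{2Hp_u}.\qquad∎$$

### 4.2 The Optimal Order for Every $k$

To gain the factor $\log(k+1)/(1-\alpha)$, we replace rank by accumulated power-law mass. For $x\in(0,\infty)^N$ and $\lambda>0$, define
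$$A_u(x)=\sum_ix_i^\alpha\min\{x_i,x_u\}^{1-\alpha},\qquad f_u(x)=\log\Big(1+\frac\lambda{A_u(x)}\Big).$$

**Lemma 4.** $\langle x-x',f(x)-f(x')\rangle\le0$ *for all* $x,x'\in(0,\infty)^N$.

**Proof** The map $f$ is continuous, and a generic segment meets ties between coordinates only finitely often. So it suffices to check the derivative where $x_1>\dots>x_N$. For a direction $d$, put
$$Z_r=\sum_{i\le r}x_i^\alpha,\qquad Y_r=\sum_{i\le r}x_i^{\alpha-1}d_i,\qquad X_r=\sum_{i\ge r}d_i.$$
Here $A_r=x_r^{1-\alpha}Z_r+\sum_{i>r}x_i$, with directional derivative
$$A_r'=(1-\alpha)x_r^{-\alpha}Z_rd_r+\alpha x_r^{1-\alpha}Y_r+X_{r+1}.$$
Using $Z_r\ge x_r^\alpha$ and $d_r=x_r^{1-\alpha}(Y_r-Y_{r-1})=X_r-X_{r+1}$, we get
$$2d_rA_r'\ge(1-\alpha)d_r^2+\alpha x_r^{2-2\alpha}(Y_r^2-Y_{r-1}^2)+(X_r^2-X_{r+1}^2).$$

Now $-\langle d,Df\,d\rangle=\sum_r\varphi_rd_rA_r'$, where $\varphi_r=\lambda/(A_r(A_r+\lambda))$. By the definition of $A$, the sequence $A_r$ is nonincreasing and $A_r/x_r^{1-\alpha}$ is nondecreasing. Hence $\varphi_r$ is nondecreasing and $x_r^{2-2\alpha}\varphi_r$ is nonincreasing. Since $Y_0=X_{N+1}=0$, summation by parts shows that the $Y$-terms and the $X$-terms each have a nonnegative weighted sum. ∎

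**Theorem 6.** *For every $0<\gamma<\varepsilon$, there are symmetric, strictly stable samplers with coverage at least any prescribed number below*
$$\gamma\Big(1-\sqrt{N^{\gamma(1-\alpha)}/(k+1)}\Big)^2.$$

**Proof** Define $\zeta>0$ by $(1+\zeta)^2=(k+1)/N^{\gamma(1-\alpha)}$, and $\lambda$ by $\lambda^{1-\gamma}=\gamma\zeta$. Take a small $\eta\in(0,1)$ and $\delta>0$ with $N(2\delta)^\alpha\le\eta$.

Let $\xi$ have independent coordinates with a common smooth density supported in $[\delta,(1+\eta)\delta]$. The map $\tilde f(p)=\mathbb Ef(p+\xi)$ is smooth and nonnegative, and it inherits the inequality of Lemma 4. Set
$$E_u=(p_u+\delta)^{1-\alpha}e^{\tilde f_u(p)},\quad g_u=p_u^\alpha E_u^{1-\gamma},\quad\Gamma=\sum_ug_u,\quad q_u=\frac{(k+1)g_u/\Gamma-p_u}{k}.$$
The $q_u$ sum to one, and the construction is symmetric.

**(Coverage)** Order the nodes by decreasing $p_u$, and let $Z_u=\sum_{i\le u}p_i^\alpha$. For every value of $\xi$,
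$$(p_u+\delta)^{1-\alpha}Z_u\le A_u(p+\xi)\le(1+\eta)^2(p_u+\delta)^{1-\alpha}Z.$$
It follows that
$$\max\Big\{p_u^{1-\alpha},\frac\lambda{(1+\eta)^2Z}\Big\}\le E_u\le(p_u+\delta)^{1-\alpha}+\frac\lambda{Z_u}.$$
The lower bounds give $g_u\ge p_u$ and $g_u\ge\gamma\zeta(1+\eta)^{-2}Z^\gamma s_u$. The upper bound gives
$$\Gamma\le\sum_u(p_u^\alpha)^\gamma(p_u+\delta)^{1-\gamma}+\gamma\zeta\sum_u(Z_u-Z_{u-1})Z_u^{\gamma-1}\le(1+\eta+\zeta)Z^\gamma.$$
Here we used Hölder's inequality on the first sum and compared the second with $\int_0^Zz^{\gamma-1}dz$. As $Z\le N^{1-\alpha}$, we have $\Gamma/(k+1)\le(1+\eta+\zeta)/(1+\zeta)^2<1$ for small $\eta$. Therefore
$$q_u\ge\frac{g_u}\Gamma\Big(1-\frac\Gamma{k+1}\Big)\ge\frac{\gamma\zeta}{(1+\eta)^2(1+\eta+\zeta)}\Big(1-\frac{1+\eta+\zeta}{(1+\zeta)^2}\Big)s_u>0.$$
As $\eta\to0$, the coefficient tends to $\gamma\zeta^2/(1+\zeta)^2$, which is the stated quantity.

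**(Stability)** For this $q$,
$$c_u=\log\frac{k+1}\Gamma+(1-\gamma)\tilde f_u(p)+(1-\alpha)\big[(1-\gamma)\log(p_u+\delta)-\log p_u\big].$$
The first term is positive and common to all nodes, so it contributes nothing to $\langle d,Dc\,d\rangle$. The second contributes at most zero. The third depends only on $p_u$, has a negative derivative, and tends to infinity as $p_u\to0$. Theorem 2 supplies the sampler. ∎

**Corollary (Optimal Coverage).** *Let $\omega^*$ be the supremum of the coverage over stable samplers. For all $N\ge2$, $k\ge1$ and $0<\alpha<1$,*
$$\varepsilon/80\le\omega^*\le C\varepsilon.$$
*For fixed $\alpha$ and $N\to\infty$, we have $\omega^*\to1$ if and only if $k\ge N^{1-\alpha-o(1)}$.*

**Proof** Theorem 3 gives the upper bound and the necessity. Theorem 6 with $\gamma=\varepsilon/2$ gives $\omega^*\ge\frac\varepsilon2(1-2^{-1/4})^2>\varepsilon/80$. If $k\ge N^{1-\alpha-o(1)}$, it gives $\liminf\omega^*\ge\gamma$ for every fixed $\gamma<1$. ∎

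## 5 Related Work

**Negative Sampling.** The framework, the power law and its approximation by self-contrast come from Yang et al. [15]. Chehab et al. [4] optimize a fixed noise distribution for statistical efficiency. Goodfellow [6] relates a self-contrastive form of noise-contrastive estimation to maximum likelihood. There the logit is corrected by the noise density, unlike in SampledNCE. Kamigaito and Hayashi [7, 8] analyze the target distribution and the sample approximation of the sampler in [14]. Yau et al. [16] prove convergence to stationarity when Markov chain negatives estimate the gradient of a softmax loss. Instability under self-generated hard negatives has been observed empirically in dense retrieval [13].

Section 4.1 combines known ingredients: rank-based sampling [11, 17], its interpretation as a worst-case objective [12], and smoothing by perturbation [3]. Our contribution there is the coverage bound.

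**Stability of Learning Dynamics.** Lemma 1 is a form of the classical link between definiteness and stability under positive definite rescaling [1]. Theorem 1 is in the spirit of Baird's counterexample for temporal-difference learning [2]. Training on data that respond to the model is studied generally as performative prediction [10]. Inequality (2) is the two-point inequality that every proper scoring rule satisfies [5]. Here it is derived from stability, with no scoring rule assumed.

## 6 Conclusion

Under the cross-entropy loss, stable self-contrast can guarantee a $\Theta(\varepsilon)$ fraction of the sub-linear power law and no more. For fixed $\alpha$, following the principle almost exactly takes $N^{1-\alpha-o(1)}$ negatives per positive.

These limits are worst-case over positive distributions and encoders. They concern the shape of the negative distribution and are not lower bounds on statistical risk. They also leave two ways out. One is to sample from a separately trained, frozen estimate of $p_d$. The other is to change the loss. With loss $e^{-\theta_u}$ on positives and $\theta_u$ on negatives, softmax self-contrast follows the gradient of the convex function $\sum_up_ue^{-\theta_u}+\frac k\beta\log\sum_ue^{\beta\theta_u}$, whose minimizer is the optimum of §3.1.
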